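\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Two Supermartingales Suffice: A Short Convergence Proof for
Zero-Order Federated Learning over Wireless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-order federated learning lets wireless devices train a common model while
uploading two scalars per round and never estimating their channels. Mhanna and
Assaad introduced such a method, 1P-ZOFL, and their main theorem states that the
gradient of a nonconvex objective vanishes almost surely along its iterates. We
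give a short proof of this theorem. One descent estimate shows that the
objective and its Moreau envelope are both supermartingales, up to a summable
error. Their difference therefore converges, and this difference is the squared
gradient norm up to constant factors. Neither the accumulated noise nor the
excursions of the gradient norm have to be studied. The proof covers all
admissible step sizes and any noise of finite variance. It also gives
mean-square convergence and recovers the $O(K^{-1/3+\epsilon})$ rate.
\end{abstract}

\section{Introduction}
Zero-order (ZO) methods minimize a function from its values alone. The most
frugal of them make one query per step, at a randomly perturbed point
\cite{FKM}. This suits federated learning (FL) \cite{FedAvg} over wireless
links, where a function value is much cheaper to upload than a gradient. The
1P-ZOFL algorithm of Mhanna and Assaad \cite{MA} also uses the unknown channel
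gains as part of the perturbation, so that they need not be estimated.

In their setting, a server and $N$ devices seek to solve
\begin{equation}\label{problem}
\min_{\theta\in\R^d}F(\theta):=\sum_{i=1}^N F_i(\theta),\quad
F_i(\theta)=\E_{S_i\sim D_i}f_i(\theta,S_i),
\end{equation}
where the loss $f_i$ and the distribution $D_i$ belong to device $i$. The
objective may be nonconvex, so the goal is stationarity. The main result of
\cite{MA}, its Theorem~1, is that the iterates satisfy
$\nabla F(\theta_k)\to0$ almost surely. Our aim is to prove this as simply as we
can.

\subsection{Motivation for Our Work}
\textbf{From a Series to a Limit.}
The usual descent estimate gives
$\sum_k\eta_k\|\nabla F(\theta_k)\|^2<\infty$ for weights with
$\sum_k\eta_k=\infty$. This only shows that
$\liminf_k\|\nabla F(\theta_k)\|=0$, and the difficulty is to pass to the full
limit. The argument in \cite{MA} combines Doob's maximal inequality for the
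accumulated noise, Gaussian tail bounds, the Borel--Cantelli lemma, and a
contradiction along a subsequence. As written, it specializes to power-law step
sizes at one point, and its last step sums over all indices a lower bound
obtained only along the subsequence.

\textbf{The Excursion Argument.}
For stochastic gradient descent (SGD), the full limit was obtained in
\cite{BT}. The simplest proof we know of is Orabona's \cite{Orabona}. It is
extended to momentum methods in \cite{LY}, and \cite{LM} gives a general theorem
of the same kind. This route can be adapted to 1P-ZOFL. After the descent
estimate, it takes three more steps. It splits off the noise and proves that its
series converges as an $L^2$ martingale. It bounds the change of the gradient
norm over an arbitrary time interval. It then proves a lemma on real sequences
by contradiction, constructing two interlaced sequences of times at which the
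gradient norm is large and small.

\textbf{A Second Lyapunov Function.}
An older idea is to apply the descent estimate again, this time to
$\|\nabla F\|^2$ \cite{Bottou,BCN}. This avoids excursions, but it requires
$\|\nabla F\|^2$ to have a Lipschitz gradient, which the hypotheses of
\cite{MA} do not provide.

\subsection{Contribution}
We make the second approach work without extra smoothness. In place of
$\|\nabla F\|^2$ we use the gap $F-M$, where $M$ is a Moreau envelope
\cite{Moreau} of $F$. The descent estimate, written once at a shifted point,
shows that both $F(\theta_k)$ and $M(\theta_k)$ converge. The three further
steps of the excursion argument are then replaced by the maximization of two
quadratics, which shows that $F-M$ is comparable to $\|\nabla F\|^2$. Apart from
one telescoping sum, every estimate concerns a single round. The only martingale
result we use is that \emph{a bounded supermartingale converges almost surely}
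\cite[Thm.~11.5]{Williams}, a case of the convergence theorem on which the
excursion argument also relies. No lemma of \cite{MA} is assumed.

The ingredients are known. Davis and Drusvyatskiy \cite{DD} showed that the
envelope is a Lyapunov function for stochastic subgradient steps, and our
inequality (\ref{descM}) is a biased version of their estimate. The almost sure
convergence of the envelope values is noted in \cite[Sec.~3.3]{LM}, where
stationarity is nevertheless derived from the excursion argument. The envelope
is used in \cite{OPW} for almost sure rates on the objective gap. The absorption
of summable errors into a supermartingale is the device of \cite{RS}, and
Lemma~\ref{gap} is a routine consequence of smoothness. The step we have not
seen elsewhere is to subtract the two convergent sequences and read off the
limit of the gradient.

\section{Algorithm}
We recall the method and the model of \cite{MA}. Our index $k$ counts rounds.
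Each round has two uplink slots, and primes mark the gains and noises of the
second.

\subsection{The 1P-ZOFL Algorithm}\label{model}
\begin{algorithm}[h]
\caption{1P-ZOFL \cite{MA}}\label{alg}
{\bfseries Input:} $\theta_0$, $(\alpha_k)$, $(\gamma_k)$, $\sigma_h$
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE All devices transmit $1/\sigma_h^2$, which arrives as\\
$Z_k=\sum_{j=1}^N(h_{j,k}/\sigma_h^2+n_{j,k})$
\STATE A direction $\Phi_k\in\R^d$ is drawn, and the point\\
$\theta_k'=\theta_k+\gamma_kZ_k\Phi_k$ is broadcast
\STATE Device $i$ transmits $f_i(\theta_k',S_{i,k})/\sigma_h^2$
\STATE The received sum times $\Phi_k$ gives $g_k$ in (\ref{est})
\STATE $\theta_{k+1}=\theta_k-\alpha_kg_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}
Let $\mathcal H_k$ be the history generated by $\theta_0,\dots,\theta_k$ and
the samples of earlier rounds, and write $\E_k=\E[\,\cdot\mid\mathcal H_k]$. As
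in the calculations of \cite{MA}, the laws and moments of the variables of round
$k$ are understood given $\mathcal H_k$. The gains $(h_{i,k},h'_{i,k})_i$, the
noises $(n_{i,k},n'_{i,k})_i$, the direction $\Phi_k$, and the samples
$(S_{i,k})_i$ form four independent groups, with $S_{i,k}\sim D_i$.

The gains have mean zero and variance $\sigma_h^2>0$. They are independent
across devices and correlated across the two slots, with
$\E_k[h_{i,k}h'_{i,k}]=K_{hh}\neq0$. They are Gaussian in \cite{MA}; we only
need their absolute third moments to be at most a constant $\mu$.
Appendix~\ref{app-channel} comments on this model.

\subsection{The Estimated Gradient}
The estimate formed in each round is
\begin{equation}\label{est}
g_k=\Phi_k\sum_{i=1}^N\Big(\frac{h'_{i,k}}{\sigma_h^2}
f_i(\theta_k',S_{i,k})+n'_{i,k}\Big).
\end{equation}
We number the assumptions as in \cite{MA} and omit the parts that we do not use.

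\begin{assumption}\label{a-noise}
Every noise term has mean zero and variance $\sigma_n^2<\infty$.
\end{assumption}
\begin{assumption}\label{a-phi}
$\E_k[\Phi_k\Phi_k^T]=\beta_1I$ and $\|\Phi_k\|\le\beta_2$ for constants
$\beta_1,\beta_2>0$.
\end{assumption}
\begin{assumption}\label{a-bdd}
$|f_i|\le C$ for all $i$ and a constant $C$.
\end{assumption}
\begin{assumption}\label{a-hess}
Each $F_i$ is twice continuously differentiable, with
$\|\nabla^2F_i\|_2\le\beta_3$ for a constant $\beta_3>0$.
\end{assumption}

Replacing every $f_i$ by $-f_i$ and every $h'_{i,k}$ by $-h'_{i,k}$ preserves
the assumptions, the iterates, and $\|\nabla F\|$, and it reverses the sign of
$K_{hh}$. We therefore take $K_{hh}>0$. The next lemma collects the three facts
about $g_k$ stated in \cite{MA}, which we reprove.

\begin{lemma}\label{moments}
Under Assumptions \ref{a-noise}--\ref{a-hess}, with
$c_1=\beta_1K_{hh}/\sigma_h^4$, there are constants $c_2,c_3$ such that
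\begin{equation}\label{oracle}
\begin{gathered}
\E_k[g_k]=c_1\gamma_k\big(\nabla F(\theta_k)+b_k\big),\\
\|b_k\|\le c_3\gamma_k,\qquad \E_k\|g_k\|^2\le c_2.
\end{gathered}
\end{equation}
Proof: See Appendix \ref{app-est}.
\end{lemma}

\section{Convergence analysis}
Put $L=N\beta_3$. By Assumption \ref{a-hess}, $\nabla F$ is $L$-Lipschitz, so
for all $\theta,u\in\R^d$,
\begin{equation}\label{taylor}
|F(\theta+u)-F(\theta)-\langle\nabla F(\theta),u\rangle|\le\tfrac L2\|u\|^2.
\end{equation}
Our second Lyapunov function is the Moreau envelope
\begin{equation}\label{env}
M(\theta)=\min_{u\in\R^d}\big\{F(\theta+u)+L\|u\|^2\big\}.
\end{equation}
The minimum is attained because $F$ is continuous and bounded. As an infimum of
continuous functions, $M$ is Borel measurable, and $-NC\le M\le F\le NC$. The
gap between $F$ and $M$ measures stationarity.

\begin{lemma}\label{gap}
For every $\theta\in\R^d$,
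\begin{equation}\label{sandwich}
\frac{\|\nabla F(\theta)\|^2}{6L}\le F(\theta)-M(\theta)
\le\frac{\|\nabla F(\theta)\|^2}{2L}.
\end{equation}
Proof: See Appendix \ref{app-gap}.
\end{lemma}

\subsection{1P-ZOFL convergence}
\begin{assumption}\label{a-step}
The step sizes are positive and deterministic, with
$\sum_k\alpha_k\gamma_k=\infty$, $\sum_k\alpha_k\gamma_k^3<\infty$, and
$\sum_k\alpha_k^2<\infty$.
\end{assumption}
\begin{example}\label{eg}
For $0<\epsilon<\frac13$, one may take
$\alpha_k=\alpha_0(1+k)^{-\frac12-\frac\epsilon2}$ and
$\gamma_k=\gamma_0(1+k)^{-\frac16-\frac\epsilon2}$.
\end{example}

Define the effective step and the error of round $k$ by
\[
\eta_k=c_1\alpha_k\gamma_k,\qquad
\rho_k=c_3^2\eta_k\gamma_k^2+\tfrac12Lc_2\alpha_k^2,
\]
so that $\sum_k\eta_k=\infty$ and $\sum_k\rho_k<\infty$.

If $u$ attains the minimum in (\ref{env}), then $\nabla F(\theta+u)$ points in
roughly the same direction as $\nabla F(\theta)$. A gradient step computed at
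$\theta$ is thus also a descent step at $\theta+u$, and it lowers $M$ along with
$F$.

\begin{lemma}\label{descent}
Under Assumptions \ref{a-noise}--\ref{a-step},
\begin{align}
\E_kF(\theta_{k+1})&\le F(\theta_k)
-\tfrac14\eta_k\|\nabla F(\theta_k)\|^2+\rho_k,\label{descF}\\
\E_kM(\theta_{k+1})&\le M(\theta_k)+\rho_k.\label{descM}
\end{align}
Proof: See Appendix \ref{app-descent}.
\end{lemma}

Both sequences then converge. Hence the gap has a limit, which the negative term
in (\ref{descF}) forces to be zero.

\begin{theorem}\label{main}
Under Assumptions \ref{a-noise}--\ref{a-step}, the iterates of
Algorithm~\ref{alg} satisfy $\|\nabla F(\theta_k)\|\to0$ almost surely.
Moreover, $\E\|\nabla F(\theta_k)\|^2\to0$.

Proof: See Appendix \ref{app-main}.
\end{theorem}

The rate in \cite[Thm.~2]{MA} follows from the same proof.

\begin{theorem}\label{rate}
Under Assumptions \ref{a-noise}--\ref{a-hess}, the step sizes of
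Example~\ref{eg} give
\[
\frac{\sum_{k=0}^K\alpha_k\gamma_k\E\|\nabla F(\theta_k)\|^2}
{\sum_{k=0}^K\alpha_k\gamma_k}=O\big(K^{-\frac13+\epsilon}\big).
\]
Proof: See Appendix \ref{app-rate}.
\end{theorem}

\section{Conclusion}
The gradient vanishes along 1P-ZOFL because its squared norm is comparable to a
difference of two bounded supermartingales. The proof needs no Gaussian tails,
no Lipschitz condition on the sampled losses, and no global minimizer. It uses
the estimator only through (\ref{oracle}), so it applies to any other estimator
with these three properties.

\appendices
\section{On the channel model}\label{app-channel}
This appendix is not used in the proofs. Section~\ref{model} spells out the
conventions under which \cite[App.~B]{MA} computes: expectations given the
history are factored over the four groups, and the gains are assigned their
centered Gaussian law.

The conditioning on the history cannot simply be dropped. Take $N=2$, $d=1$,
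$f_1=\sin$, $f_2=\cos$, no noise, and uniform signs $\Phi_k$. Draw independent
standard Gaussian gains $h_1,h_2$ once, and use them in every slot. The
unconditional moments are as required, with $\sigma_h=K_{hh}=1$. Put
$Z=h_1+h_2$ and $H=h_1\sin+h_2\cos$. Given the gains and the history, $g_k$ has
mean $\sin(\gamma_kZ)H'(\theta_k)$. So for fixed gains, (\ref{oracle}) holds
with $c_1=1$ and $ZH$ in place of $F$, and Appendix~\ref{app-conv} gives
$ZH'(\theta_k)\to0$. Almost surely $h_1\ne\pm h_2$, and then the periodic
functions $ZH'$ and $F'$ have no common zero. Thus $F'(\theta_k)\not\to0$.

\section{On the Estimated Gradient}\label{app-est}
\subsection{Proof of Lemma \ref{moments}: Mean and Second Moment}
We drop the index $k$ from the variables. Taylor's formula gives
\[
F_i(\theta')=F_i(\theta)+\gamma Z\,\Phi^T\nabla F_i(\theta)+R_i,
\]
with $|R_i|\le\frac12\beta_3\beta_2^2\gamma^2Z^2$. Hence
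\begin{align*}
\E_k[g]&\overset{(a)}{=}\sigma_h^{-2}\sum_i\E_k[\Phi h_i'F_i(\theta')]\\
&\overset{(b)}{=}c_1\gamma\nabla F(\theta)
+\sigma_h^{-2}\sum_i\E_k[\Phi h_i'R_i].
\end{align*}
In $(a)$ we average over the samples and use $\E_k[\Phi n_i']=0$. In $(b)$ we
use the independence of $\Phi$ from $(h_i',Z)$, together with $\E_k[h_i']=0$,
$\E_k[h_i'Z]=K_{hh}/\sigma_h^2$, and $\E_k[\Phi\Phi^T]=\beta_1I$. Define $b$ so
that the last term equals $c_1\gamma b$.

By Cauchy--Schwarz, $Z^2\le2N\sum_j(h_j^2/\sigma_h^4+n_j^2)$. H\"older's
inequality gives $\E_k[|h_i'|h_j^2]\le\mu$, and independence gives
$\E_k[|h_i'|n_j^2]\le\sigma_h\sigma_n^2$. Therefore
\[
\|b\|\le\frac{N^3\beta_3\beta_2^3}{c_1\sigma_h^2}
\Big(\frac{\mu}{\sigma_h^4}+\sigma_h\sigma_n^2\Big)\gamma=:c_3\gamma.
\]
Finally, Cauchy--Schwarz on the $2N$ terms of (\ref{est}) gives
\[
\E_k\|g\|^2\le2N^2\beta_2^2\big(C^2/\sigma_h^2+\sigma_n^2\big)=:c_2.
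\tag*{$\blacksquare$}
\]

\section{1P-ZOFL algorithm convergence}\label{app-conv}
\subsection{Proof of Lemma \ref{gap}: The Gap}\label{app-gap}
By (\ref{taylor}), the quantity $F(\theta)-F(\theta+u)-L\|u\|^2$ lies between
\[
-\langle\nabla F(\theta),u\rangle-\tfrac{3L}2\|u\|^2\ \text{ and }\
-\langle\nabla F(\theta),u\rangle-\tfrac L2\|u\|^2.
\]
Maximizing all three over $u$ gives (\ref{sandwich}).\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{descent}: Descent at a Shifted Point}
\label{app-descent}
Fix the history, so that $\theta_k$ and $b_k$ are constants and $\E_k$ is
integration against the conditional law of $g_k$. Let $u$ be any fixed vector
such that $p:=\nabla F(\theta_k+u)$ satisfies $2L\|u\|\le\|p\|$. Then
\begin{align}
&\E_kF(\theta_{k+1}+u)-F(\theta_k+u)\notag\\
&\quad\overset{(a)}{\le}-\eta_k\langle p,\nabla F(\theta_k)+b_k\rangle
+\tfrac12Lc_2\alpha_k^2\notag\\
&\quad\overset{(b)}{\le}-\eta_k\big(\tfrac12\|p\|^2-\|p\|\,\|b_k\|\big)
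+\tfrac12Lc_2\alpha_k^2\notag\\
&\quad\overset{(c)}{\le}-\tfrac14\eta_k\|p\|^2+\rho_k.\label{shift}
\end{align}
Here $(a)$ is (\ref{taylor}) at $\theta_k+u$ with increment $-\alpha_kg_k$,
followed by (\ref{oracle}). Step $(b)$ uses
$\|\nabla F(\theta_k)-p\|\le L\|u\|\le\frac12\|p\|$. Step $(c)$ uses
$\|p\|\,\|b_k\|\le\frac14\|p\|^2+c_3^2\gamma_k^2$.

The choice $u=0$ gives (\ref{descF}). Next, let $u$ attain the minimum that
defines $M(\theta_k)$. Then $p+2Lu=0$, so (\ref{shift}) applies, and
\begin{align*}
\E_kM(\theta_{k+1})&\le\E_kF(\theta_{k+1}+u)+L\|u\|^2\\
&\le F(\theta_k+u)+L\|u\|^2+\rho_k\\
&=M(\theta_k)+\rho_k.\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Theorem \ref{main}: Convergence Analysis}\label{app-main}
Let $r_k=\sum_{j\ge k}\rho_j$, which tends to zero. By Lemma~\ref{descent},
$F(\theta_k)+r_k$ and $M(\theta_k)+r_k$ are bounded supermartingales. Both
converge almost surely, and so does their difference
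$\Delta_k=F(\theta_k)-M(\theta_k)\ge0$.

Taking expectations in (\ref{descF}) and summing gives
\begin{equation}\label{sum}
\E\sum_{k=0}^\infty\eta_k\|\nabla F(\theta_k)\|^2\le4(2NC+r_0).
\end{equation}
By the upper bound in (\ref{sandwich}), $\sum_k\eta_k\Delta_k<\infty$ almost
surely. Since $\sum_k\eta_k=\infty$, the limit of $\Delta_k$ is zero. By the
lower bound in (\ref{sandwich}),
\[
\|\nabla F(\theta_k)\|^2\le6L\Delta_k\to0\quad\text{almost surely.}
\]
As $\Delta_k\le2NC$, dominated convergence also gives
$\E\|\nabla F(\theta_k)\|^2\to0$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{rate}: Convergence Rate}\label{app-rate}
By (\ref{sum}), the numerator is at most $4(2NC+r_0)/c_1$. The denominator is at
least $(K+1)\alpha_K\gamma_K=\alpha_0\gamma_0(K+1)^{\frac13-\epsilon}$.
\hfill$\blacksquare$

\end{document}
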